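\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\oP}{\overline{\mathbb{P}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
\LARGE On the singular values that can be estimated in the reduced-rank regression with correlated predictors
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{center}
\textbf{Abstract}
\end{center}

\begin{quotation}
We study a reduced-rank regression in which the numbers of observations, predictors and responses are proportional, and the predictors are Gaussian with an unknown covariance matrix. We find the exact threshold at which the coefficient matrix can be detected, and we determine which of its singular values can be estimated by any method. The covariance matrix links the factors of the model into clusters, and each cluster has a single explicit threshold. Above it, all singular values in the cluster, however small, are estimated consistently by a polynomial-time algorithm that knows none of the parameters. Below it, the law of the data is contiguous to the law in which the cluster is deleted. A factor linked to a strong one is counted in the rank even if its singular value is $N^{-1/4+\eps}$, where $N$ is the sample size, and the exponent $1/4$ is optimal. The number of predictors may exceed the number of observations.
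\end{quotation}

\section{Introduction}

The reduced-rank regression of Anderson (1951) \cite{anderson} and Izenman (1975) \cite{izenman} relates an $N$-by-$r$ matrix of responses $Y$ to an $N$-by-$p$ matrix of predictors $X$ through a few factors:
\begin{equation}\label{model}
Y=XA+U,\qquad A=\sum_{j=1}^{s}\theta_j u_jv_j^{*}.
\end{equation}
Here $\{u_j\}$ and $\{v_j\}$ are orthonormal systems, and the rank $s$ and the singular values $\theta_1\ge\dots\ge\theta_s>0$ do not depend on $N$. The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors. The matrix $U$ is independent of $X$ and has i.i.d.\ standard Gaussian entries. Both $A$ and $\Sigma$ are unknown. We write $A=LV^*$ with $L=(\theta_1u_1,\dots,\theta_su_s)$ and $V=(v_1,\dots,v_s)$, and we put $\Theta=\diag(\theta_1,\dots,\theta_s)$.

\textbf{Assumption A1.} \textit{As $N\to\infty$, $p/N\to y\in(0,\infty)$ and $N/r\to\mu\in(0,\infty)$.}

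\textbf{Assumption A2.} \textit{The eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$, and their empirical distribution converges to a measure $H$. The matrix-valued measures $B\mapsto L^*1_B(\Sigma)L$ converge weakly to a measure $\nu$ that has a bounded density with respect to $H$.}

The moments of $\nu$ are the $s$-by-$s$ matrices $\nu_l=\lim L^*\Sigma^lL$. In particular, $\nu_0=\Theta^2$.

Kargin (2015) \cite{kargin} asked when a nonzero $A$ can be detected in this regime, and how its rank and singular values can be recovered. For $\Sigma=I$ and $y<1$, he analyzed the least squares estimator $\widehat A$ and the fitted responses $\widehat Y=X\widehat A$ with the perturbation theory of \cite{bgn}. Each matrix has its own threshold. A singular value above the threshold produces an outlier, from which it can be estimated, and a singular value below it does not. The rank selection rules of Bunea, She and Wegkamp (2011) \cite{bsw} and Bing and Wegkamp (2019) \cite{bing} allow general designs, and they also count the singular values of $XA$ that exceed a noise level.

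These thresholds are properties of particular statistics. We ask what the data themselves permit. It turns out that for correlated predictors there is no threshold for an individual singular value.

Suppose for simplicity that the $\theta_j$ are distinct. Call factors $i$ and $j$ \emph{linked} if $u_i^*\Sigma^lu_j$ has a nonzero limit for some $l$. This happens, for example, when the factor scores $Xu_i$ and $Xu_j$ are correlated. A \emph{cluster} is a connected component of the resulting graph. To each cluster we attach an explicit number $\rho$. If $\rho>1$, then every singular value in the cluster can be estimated consistently. If $\rho<1$, then the presence of the cluster cannot be established. So one strong factor reveals all factors connected to it, including those that lie far below the thresholds mentioned above.

The closest earlier result known to us is by Zhang and Mondelli (2024) \cite{zm}. They found the weak recovery threshold for a rank-one matrix with an isotropic prior in noise with a known covariance; see also \cite{aubin}. Applied to $\widehat A$ conditionally on $X$, their formula agrees with ours when $s=1$, $y<1$ and $u_1$ is uniformly random. Isotropic priors produce no links, so clusters do not arise in that setting. Contiguity below a spectral threshold was proved for homogeneous spiked models in \cite{omh,pwbm}, and for tests based on eigenvalues in regression in \cite{jo}. Sharp thresholds for models with several correlated views are in \cite{dhl,ysl}. In multi-index models, Troiani et al.\ \cite{troiani} expressed the threshold of message passing through a positive map on matrices, and showed that directions learned early can give access to others. Matrix-valued spectral methods for those models are analyzed in \cite{kmp}.

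Our algorithm borrows several known devices. It uses an operator of the Bethe Hessian type \cite{saade}, searches over a family of such operators with a common spectral edge as in \cite{dhl}, and replaces $\Sigma^{-1}$ by a polynomial as in \cite{kv}. The lower bound uses the truncated second moment method, as in \cite{pwbm}. Its main difficulty is that the prior cannot be chosen. Since $\Sigma$ is unknown, the conditional law of the signal is dictated by the eigenvectors of $X^*X$, and this law has to be controlled at the scale of large deviations. Lemma \ref{lemma_eigenvectors} provides this control.

The results are stated in Section \ref{section_results} and proved in Section \ref{section_proofs}. Section \ref{section_conclusion} gives a summary and lists what remains open. Appendix \ref{appendix} computes how the signal is distributed over the principal components of $X$.

\section{Major results}\label{section_results}

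We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and scalar product, and $\preceq$ for the order on symmetric matrices. Rows of a matrix are written as column vectors. Assumptions A1 and A2 are in force throughout.

\subsection{Tests of the null hypothesis}

The eigenvalue distribution of $XX^*/N$ converges to a compactly supported measure $F$ \cite{silverstein}. Its Stieltjes transform $m(z)=\int(x-z)^{-1}F(dx)$ solves
\begin{equation}\label{mp}
z=-\frac1{m(z)}+y\int\frac{t\,H(dt)}{1+t\,m(z)}.
\end{equation}
The function $m$ extends continuously to $(0,\infty)$, where $F$ has a density proportional to $\operatorname{Im}m(x)$ \cite{sc}. Let $\pi$ be the restriction of $\mu F$ to $(0,\infty)$. Its total mass is $\mu\min(1,y)$. Define
\begin{equation}\label{def_Gamma}
\Gamma(x)=\int\frac{t\,\nu(dt)}{|1+t\,m(x)|^2},\qquad
\Phi(R)=\int\Gamma(x)\,R\,\Gamma(x)\,\pi(dx).
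\end{equation}
The matrices $\Gamma(x)$ are positive semidefinite and bounded $\pi$-almost everywhere (Lemma \ref{lemma_profile}). The map $\Phi$ is a positive semidefinite operator on the Euclidean space of real $s$-by-$s$ matrices. Let $\rho$ be its largest eigenvalue.

A test that knows $u_j$ and $v_j$ can detect any signal, so a lower bound must express the fact that these directions are unknown. If $O_1$ and $O_2$ are orthogonal, then $(XO_1,YO_2)$ follows (\ref{model}) with the parameters $(O_1^*\Sigma O_1,O_1^*AO_2)$, and $H$, $\nu$ and $\Theta$ are unchanged. We call the set of these parameters the \emph{orbit} of $(\Sigma,A)$. Let $\oP_A$ be the law of $(XO_1,YO_2)$ for independent Haar distributed $O_1$ and $O_2$. An invariant statistic, such as the singular values of $Y$, $\widehat Y$ or $\widehat A$, has the same law under $\oP_A$ as in the original model.

We call $L$ \emph{flat} if there is a constant $C$ such that $\|PL\|_F^2\le C\rank(P)/p$ for all $N$ and all spectral projections $P$ of $\Sigma$. This is the finite-$N$ form of the bounded density in Assumption A2. It always holds when $\Sigma=I$.

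\begin{theorem}\label{theorem_test}
(i) There is a test, computed from $(X,Y)$ alone in polynomial time, whose rejection probability tends to $0$ if $A=0$ and to $1$ if $\rho>1$.

(ii) If $\rho<1$ and $L$ is flat, then $\oP_A$ is contiguous to $\oP_0$. Hence no test separates the orbit of $(\Sigma,A)$ from the orbit of $(\Sigma,0)$ with both error probabilities tending to zero.
\end{theorem}

\textbf{Proof:} For (i), reject when the estimator $\widehat s$ of Theorem \ref{theorem_estimation} is positive. Part (ii) is Theorem \ref{theorem_contiguity} with $A_1=0$. \hfill$\square$

\textbf{Remarks:} 1. If $\Sigma=I$, then $\Gamma(x)=x\Theta^2/y$ and $\rho=\mu(1+1/y)\theta_1^4$. In terms of the dimensions, the threshold is
\begin{equation}\label{isotropic}
\theta^4=\frac{pr}{N(N+p)}.
\end{equation}
By \cite{bgn}, $Y$ has an outlier only when $\theta_1^4>r/N$, and for $p<N$ the matrix $\widehat Y$ has one only when $\theta_1^4>pr/N^2$. Both values are strictly larger than (\ref{isotropic}).

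2. By Lemma \ref{lemma_profile}, $\int\Gamma\,d\pi=\mu\nu_1$. Testing $\Phi$ on a rank-one projection and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{rho_lower}
\rho\ge\frac{\mu\|\nu_1\|^2}{\min(1,y)}.
\end{equation}

\subsection{Estimation of singular values}

\subsubsection{Clusters of factors}

In order to allow repeated singular values, we describe clusters by subspaces. A subspace $\cS\subset\R^s$ is \emph{invariant} if it is preserved by all matrices $\nu(B)$. By the Weierstrass theorem, it is enough that $\cS$ be preserved by $\nu_l$ for all $l\ge2$. An invariant subspace is preserved by $\Theta$ and by every $\Gamma(x)$, and its orthogonal complement is invariant. If $P$ is the orthogonal projection on $\cS$, let $\rho(\cS)$ be the largest eigenvalue of $\Phi$ on the matrices $R=PRP$. We put $\rho(\{0\})=0$.

\begin{lemma}\label{lemma_clusters}
Among the invariant subspaces with $\rho(\cS)\le1$ there is one, $\cS_-$, that contains all the others.
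\end{lemma}

\textbf{Proof:} We have
\[
\Tr P\Phi^k(I)=\langle P,\Phi^k(P)\rangle=\int\|\Gamma(x_1)\cdots\Gamma(x_k)P\|_F^2\,d\pi^{\otimes k}.
\]
The middle expression is at most $s\rho(\cS)^k$. The integral bounds the norm of $\Phi^k$ on the matrices $R=PRP$, so it is at least $\rho(\cS)^k$. Thus $\rho(\cS)=\lim_k(\Tr P\Phi^k(I))^{1/k}$. The projection on $\cS+\cS'$ is dominated by a multiple of $P+P'$, and therefore $\rho(\cS+\cS')=\max\{\rho(\cS),\rho(\cS')\}$. \hfill$\square$

Let $\cS_+=\cS_-^\perp$ and $s_+=\dim\cS_+$. We call the eigenvalues $\theta_1^+\ge\dots\ge\theta^+_{s_+}$ of $\Theta$ on $\cS_+$ the \emph{supercritical} singular values. Note that $s_+\ge1$ exactly when $\rho>1$. If the $\theta_j$ are distinct, then the invariant subspaces are the coordinate subspaces spanned by unions of clusters, and $\cS_+$ is spanned by the clusters with $\rho(\cS)>1$.

\subsubsection{Consistent estimation}

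Let $n=\lceil\log\log N\rceil$, with $N$ large. Set aside $4n^2$ disjoint batches of $N_0=\lfloor N/n^3\rfloor$ observations each. The remaining $N(1-o(1))$ observations form the main sample. The algorithm has three steps.

\emph{Step 1: seeds.} In this step $X$, $Y$ and $N$ refer to the main sample. Let $q=\min(N,p)$, let $d_1\ge\dots\ge d_q$ be the positive eigenvalues of $XX^*/N$, and let $\Omega$ be the $N$-by-$q$ matrix of the corresponding eigenvectors. Put $Z=r^{-1/2}\Omega^*Y$.

A \emph{weight} of size $k$ is a step function $K$ on $(0,\infty)$, with finitely many rational breakpoints, whose values are rational positive definite $k$-by-$k$ matrices. Put $\overline K=r^{-1}\sum_{i\le q}K(d_i)$. Let $\cH_K$ be the symmetric operator on pairs $(\xi,\eta)\in\R^{q\times k}\times\R^{r\times k}$ with the quadratic form
\begin{equation}\label{def_H}
\sum_{i=1}^q\xi_i^*\big(K(d_i)^{-1}+I\big)\xi_i+\sum_{a=1}^r\eta_a^*\big(I+\overline K\big)\eta_a-2\langle\xi,Z\eta\rangle ,
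\end{equation}
where $\xi_i$ and $\eta_a$ are the rows of $\xi$ and $\eta$. Enumerate all weights by the length of their description. For each of the first $n$ weights that has $k\le n$, compute orthonormal eigenvectors $(\xi,\eta)$ for the $n$ smallest eigenvalues of $\cH_K$. The columns of these matrices $\eta$ are the \emph{seeds}. They are vectors in $\R^r$ of length at most $1$, and there are at most $n^3$ of them.

\emph{Step 2: moments.} Let $\mathcal B$ be the matrix whose columns are all the vectors
\[
(A^*\Sigma^{l_1}A)\cdots(A^*\Sigma^{l_j}A)\,b,\qquad 1\le j\le n,\quad 2\le l_1,\dots,l_j\le n,
\]
where $b$ is a seed. Let $\phi_n(t)=\big(1-(1-t/n)^{n^2}\big)^2$, which is a polynomial divisible by $t^2$, and put
\[
\Psi_1=\mathcal B^*\mathcal B,\qquad \Psi_2=\mathcal B^*A^*\phi_n(\Sigma)A\,\mathcal B .
\]
These matrices are not observed. However, each of their entries is a known linear combination of terms $b^*M_1\cdots M_jb'$, where $b,b'$ are seeds, $j\le4n^2$, and each $M_i$ is $\Sigma$, $\Sigma A$ or $A^*\Sigma$. Replace $M_i$ by $X^*X/N_0$, $X^*Y/N_0$ or $Y^*X/N_0$, respectively, computed from the $i$-th batch. After symmetrization, this gives estimates $\widehat\Psi_1$ and $\widehat\Psi_2$.

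\emph{Step 3: output.} Let $\widehat s$ be the number of eigenvalues of $\widehat\Psi_1$ that exceed
\[
\tau_N=N^{-1/2}\exp\sqrt{\log N}.
\]
Collect the corresponding eigenvectors in a matrix $J$, scaled so that $J^*\widehat\Psi_1J=I$. Let $\widehat\theta_1\ge\dots\ge\widehat\theta_{\widehat s}$ be the square roots of the positive parts of the eigenvalues of $J^*\widehat\Psi_2J$.

The algorithm performs $N^{o(1)}$ multiplications and diagonalizations of matrices of size $N^{1+o(1)}$.

\begin{theorem}\label{theorem_estimation}
With probability tending to one, $s_+\le\widehat s\le s$. Moreover, $\widehat\theta_j\le\theta_j+o_{\bP}(1)$ for $j\le\widehat s$, and there are random indices $j_1<\dots<j_{s_+}$ such that $\widehat\theta_{j_i}\to\theta_i^+$ in probability.

In particular, if $\cS_-=\{0\}$, then $\bP(\widehat s=s)\to1$ and $\widehat\theta_j\to\theta_j$ in probability for all $j\le s$. This is the case when the $\theta_j$ are distinct, the factors form one cluster, and $\rho>1$.
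\end{theorem}

\textbf{Remarks:} 1. Let the predictors be stationary, in the sense that $\Sigma$ is circulant with a fixed positive continuous spectral density. Suppose that in the limit they have unit variance and a nonzero correlation at lag one. Let $u_j$ be the $j$-th coordinate vector, and let the $\theta_j$ be distinct. Then the factors form one cluster. By (\ref{rho_lower}), the single condition $\theta_1^4>\min(1,y)/\mu$ makes the rank and all singular values estimable, however small $\theta_2,\dots,\theta_s$ are.

2. The mechanism is as follows. Step 1 finds a vector that is correlated with $v_1$. Multiplication by $A^*\Sigma^lA$ moves part of this vector into the directions $v_j$ of the linked factors. Since the vector is independent of the batches, the effect can be measured with an error of about $N^{-1/2}$.

3. If $\Sigma=I$, there are no links, and $\theta_j$ is supercritical exactly when it exceeds the threshold (\ref{isotropic}). This explains why singular values behave separately in the setting of \cite{kargin}.

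\subsubsection{Singular values that cannot be estimated}

Divide the terms of $A$ in (\ref{model}) into two groups, so that $A=A_1+A_2$ and $A_i=L_iV_i^*$. The first group may be empty. Let $\cS_2\subset\R^s$ be the coordinate subspace of the second group.

\begin{theorem}\label{theorem_contiguity}
Suppose that $L_1^*\Sigma^lL_2=0$ for all $l$ and $N$, that $L_2$ is flat, and that $\rho(\cS_2)<1$. Then $\oP_A$ is contiguous to $\oP_{A_1}$.
\end{theorem}

\textbf{Remarks:} 1. Consider any estimator of the rank or of the singular values that is consistent on the orbit of $(\Sigma,A_1)$. By the theorem, under $\oP_A$ it still returns the rank or the singular values of $A_1$. This remains true if the estimator is told the eigenvalues of $\Sigma$ and has unlimited computing time.

2. Theorem \ref{theorem_estimation} is therefore optimal for every pair $(H,\nu)$ with $\rho(\cS_-)\ne1$. Indeed, since $\Theta$ preserves $\cS_\pm$, we can choose the singular vectors so that $\cS_\pm$ are coordinate subspaces. Cover the support of $H$ by disjoint intervals $B$ whose lengths tend to zero slowly. For each $B$ with $H(B)>0$, give $\Sigma$ one eigenvalue in $B$, of multiplicity about $pH(B)$, and let the part of $L$ in this eigenspace have the Gram matrix $\nu(B)$. These models have the limit $(H,\nu)$ and satisfy the hypotheses of Theorem \ref{theorem_contiguity} with $\cS_2=\cS_-$.

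\subsubsection{The size of the weakest detectable factor}

Let $A$ satisfy $\cS_-=\{0\}$, and add one more factor,
\[
A'=A+\vartheta\,u_0v_0^*,\qquad \vartheta=\vartheta_N\to0,
\]
where the unit vectors $u_0$ and $v_0$ are orthogonal to all $u_j$ and all $v_j$, respectively.

\begin{theorem}\label{theorem_weak}
(i) Suppose that $\liminf|u_0^*\Sigma^lu_j|>0$ for some $l$ and some $1\le j\le s$, and that $\vartheta\ge N^{-1/4+\eps}$ for some $\eps>0$. Then $\bP(\widehat s=s+1)\to1$ in the model with the coefficient matrix $A'$.

(ii) If $\vartheta=O(N^{-1/4})$, then $\oP_{A'}$ is contiguous to $\oP_A$.
\end{theorem}

\section{Proofs of the main results}\label{section_proofs}

Write $X^*X/N=EDE^*$, where $D=\diag(d_1,\dots,d_p)$ and $E$ is orthogonal. Then
\begin{equation}\label{canonical}
Z=WV^*+G,\qquad W=\sqrt{N/r}\;D^{1/2}E^*L,
\end{equation}
where $G$ is independent of $X$ and has i.i.d.\ $\mathcal N(0,1/r)$ entries. If $p>N$, then the last $p-N$ rows of $W$ vanish. We delete them when we analyze the algorithm. In the proof of Theorem \ref{theorem_contiguity} we keep them and pad $Z$ with independent noise. There is a constant $C_0$ such that $\bP(\|D\|\le C_0)\to1$. The following lemma is proved in Appendix \ref{appendix}.

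\begin{lemma}\label{lemma_profile}
The function $\Gamma$ is bounded $\pi$-almost everywhere. If $w_i$ are the rows of $W$, then for every interval $B\subset(0,\infty)$, in probability,
\[
\frac1r\#\{i:d_i\in B\}\to\pi(B),\qquad \sum_{d_i\in B}w_iw_i^*\to\int_B\Gamma\,d\pi .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{theorem_estimation}}

For a weight $K$, let $\rho(K)$ be the norm of the operator $R\mapsto\int KRK\,d\pi$. Let $\cH_K^0$ be defined by (\ref{def_H}) with $G$ in place of $Z$.

\begin{lemma}\label{lemma_noise}
Let $\rho(K)<1$. There is a constant $C$ such that the following holds for each fixed $z\in(0,1)$. There are a matrix $Q$ and a step function $K_z$ with the same steps as $K$, both determined by $D$ and bounded in norm by $1/z$, such that with probability tending to one
\[
\cH_K^0\succeq-z/2,\qquad Q\succeq(1-Cz)I,\qquad K_z\succeq(1-Cz)K .
\]
In addition, let $M$ be the operator that multiplies $\xi_i$ by $K_z(d_i)$ and $\eta_a$ by $Q$. If the vectors $x,x'$ are determined by $X$ and bounded in probability, then
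\begin{equation}\label{isotropic_law}
\langle x,(\cH_K^0+z)^{-1}x'\rangle-\langle x,Mx'\rangle\to0\quad\text{in probability}.
\end{equation}
\end{lemma}

\textbf{Proof:} Condition on $X$. We have $\cH_K^0=\mathcal A_0-\sum_{i,a}g_{ia}\mathcal A_{ia}$, where $g_{ia}$ are independent standard Gaussian variables and $\mathcal A_0$ is block-diagonal. The matrix $\mathcal A_{ia}$ has the block $r^{-1/2}I_k$ in the two positions that connect $\xi_i$ with $\eta_a$, and zeros elsewhere. Let $\cH_{\rm free}$ be obtained by replacing $g_{ia}$ with free standard semicircular variables, and let $M(\zeta)$ be the partial trace of $(\cH_{\rm free}+\zeta)^{-1}$ over the free variables.

We use Theorems 2.1 and 2.8 of \cite{bbvh}. The parameters of those theorems satisfy $\sigma=O(1)$ and $\sigma_*\le v=O(N^{-1/2})$ in our case. So they state that, with probability tending to one, the spectrum of $\cH_K^0$ lies within $O(N^{-1/4}\log N)$ of the spectrum of $\cH_{\rm free}$, and that
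\begin{equation}\label{bbvh}
\|\E(\cH_K^0+\zeta)^{-1}-M(\zeta)\|\le CN^{-1}|\operatorname{Im}\zeta|^{-5}.
\end{equation}

Put $\mathcal T(M)=\sum\mathcal A_{ia}M\mathcal A_{ia}$ and $M_0=\diag(K(d_1),\dots,K(d_q),I,\dots,I)$. The form (\ref{def_H}) was chosen so that $\mathcal A_0=M_0^{-1}+\mathcal T(M_0)$. Following Lehner \cite{lehner}, realize the semicircular variables as $c_{ia}+c_{ia}^*$ with creation operators $c_{ia}$, and let $\mathcal C=\sum\mathcal A_{ia}\otimes c_{ia}$. Then $\mathcal C^*M_0\mathcal C=\mathcal T(M_0)$, and so
\[
\cH_{\rm free}=(M_0^{-1/2}-M_0^{1/2}\mathcal C)^*(M_0^{-1/2}-M_0^{1/2}\mathcal C)\succeq0 .
\]
This proves the bound on $\cH_K^0$.

By the Gaussian Poincar\'e inequality, the variance of $\langle x,(\cH_K^0+\zeta)^{-1}x'\rangle$ is $O(N^{-1}|\operatorname{Im}\zeta|^{-4})$ for bounded $x,x'$. Use this and (\ref{bbvh}) with $\zeta=z+\mathrm iN^{-1/10}$. Replacing $\zeta$ by $z$ changes both resolvents by $o_{\bP}(1)$ in norm. Hence (\ref{isotropic_law}) holds with $M=M(z)$.

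The matrix $M(z)$ is real and positive definite, with norm at most $1/z$. It is block-diagonal, because changing the sign of one $\xi_i$ or $\eta_a$ only changes the signs of some semicircular variables. It satisfies the matrix Dyson equation $M^{-1}=\mathcal A_0+z-\mathcal T(M)$ (see \cite{ht}; the equation extends to $z>0$ by continuity). Thus its blocks have the form stated in the lemma, with
\[
K_z^{-1}=K^{-1}+\Delta,\qquad Q^{-1}=(1+z)I+\frac1r\sum_i\big(K(d_i)-K_z(d_i)\big),
\]
where $\Delta=(1+z)I-Q$. On a step that contains no $d_i$ the function $K_z$ is never used, and the claims about it are vacuous.

The inequality $P^{-1}\succeq2I-P$ for $P\succ0$ gives $K_z\succeq K-K\Delta K$ and $Q^{-1}\succeq(1-z)I+\Delta$. Therefore
\[
\Delta\preceq2zI+\frac1r\sum_iK(d_i)\Delta K(d_i).
\]
The map applied to $\Delta$ on the right preserves the order, and its norm converges to $\rho(K)<1$. Iteration gives $\Delta\preceq CzI$, and the lower bounds on $Q$ and $K_z$ follow. \hfill$\square$

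\begin{lemma}\label{lemma_moments}
For $i=1,2$ we have $\|\widehat\Psi_i-\Psi_i\|=o_{\bP}(\tau_N)$.
\end{lemma}

\textbf{Proof:} Condition on the seeds. Each estimate $\widehat M_i$ in Step 2 is an average of $N_0$ independent outer products of Gaussian vectors with bounded covariance, and $\E\widehat M_i=M_i$. Hence, for fixed unit vectors $a$ and $b$, $\E\big(a^*(\widehat M_i-M_i)b\big)^2\le C/N_0$. Summing over a basis of vectors $a$ gives $\E\|\widehat M_ib\|^2\le Cn^3$. The batches are independent, and
\[
\widehat M_1\cdots\widehat M_j-M_1\cdots M_j=\sum_{i}M_1\cdots M_{i-1}(\widehat M_i-M_i)\widehat M_{i+1}\cdots\widehat M_j .
\]
So each term $b^*M_1\cdots M_jb'$ is estimated with $L^2$ error at most $j(Cn^3)^{j/2}N_0^{-1/2}$. The number of entries of $\Psi_i$ and the sum of the absolute coefficients of $\phi_n$ are $e^{O(n^2)}$. The total error is at most $N^{-1/2}e^{O(n^3)}=o(\tau_N)$ in $L^2$. \hfill$\square$

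The rest of the proof is deterministic. Realize the models for all $N$ on one probability space. Every subsequence has a further subsequence along which countably many given convergences in probability hold almost surely. We apply this to Lemma \ref{lemma_profile} with rational intervals, to Lemma \ref{lemma_moments}, and to Lemma \ref{lemma_noise} with all admissible weights, all rational $z$, and vectors $x,x'$ of the form $(WR_1,VR_2)$. By linearity, (\ref{isotropic_law}) is then uniform over bounded $R_1,R_2$.

Fix an outcome for which all these limits hold. Each seed has a label (weight, eigenvector, column) that is present for all large $N$. By compactness, it is enough to prove the claims of the theorem along any subsequence on which $V^*b$ has a limit $h_b\in\R^s$ for every label. Let $\cS_0$ be the smallest invariant subspace that contains all $h_b$.

\begin{lemma}\label{lemma_seeds}
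The subspace $\cS_0$ contains $\cS_+$.
\end{lemma}

\textbf{Proof:} Let $P$ be the projection on $\cS_0^\perp$ and let $\rho'=\rho(\cS_0^\perp)$. By Lemma \ref{lemma_clusters}, it is enough to show that $\rho'\le1$. Suppose that $\rho'>1$, and let $R=PRP$ be a corresponding eigenvector of $\Phi$ with $\|R\|_F=1$. Choose a weight $K$ of size $s$ that is close in $L^2(\pi)$ to $(\rho')^{-3/4}P\Gamma P$. Then $\rho(K)$ is close to $(\rho')^{-1/2}$, and $\kappa=\int\Tr(R^*\Gamma RK)\,d\pi$ is close to $(\rho')^{1/4}$. So we may assume that $\rho(K)<1<\kappa$. Take a rational $z>0$ so small that $Cz<1$ and $(1-Cz)^2\kappa>1$, with $C$ from Lemma \ref{lemma_noise}.

Consider the bounded vector
\[
x=(\xi,\eta)=(\cH_K^0+z)^{-1}(WR,\,VRQ^{-1}).
\]
By (\ref{isotropic_law}), $V^*\eta=R+o(1)$ and $W^*\xi=\sum_iw_iw_i^*RK_z(d_i)+o(1)$. Since $\cH_Kx=\cH_K^0x-(WV^*\eta,\,VW^*\xi)$, we get
\begin{equation}\label{trial}
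(\cH_K+z)x=(0,VR')+o(1),\qquad R'=RQ^{-1}-\sum_iw_iw_i^*RK_z(d_i).
\end{equation}
Consequently,
\begin{equation}\label{negative}
\limsup\langle x,(\cH_K+z)x\rangle=\limsup\langle R,R'\rangle\le\frac1{1-Cz}-(1-Cz)\kappa<0 .
\end{equation}

On the other hand, $\cH_K-\cH_K^0$ has rank at most $2s^2$. Let $\Pi$ be the projection on the eigenvectors for the $2s^2$ smallest eigenvalues of $\cH_K$. Then $\cH_K+z$ is positive on the kernel of $\Pi$. The function $K_z$ is constant on the steps of $K$, and $\Gamma$ commutes with $P$, so Lemma \ref{lemma_profile} gives $R'=PR'+o(1)$. If $(\xi',\eta')$ is one of these $2s^2$ eigenvectors, then the columns of $\eta'$ are seeds, and hence $PV^*\eta'\to0$. It follows that $\Pi(0,VR')\to0$. By (\ref{trial}),
\[
\langle x,(\cH_K+z)x\rangle\ge\langle x,\Pi(\cH_K+z)x\rangle\to0,
\]
which contradicts (\ref{negative}). \hfill$\square$

The columns of $\mathcal B$ lie in the range of $V$, so $\mathcal B=VT$ for a matrix $T$ with $s$ rows. Then
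\[
\Psi_1=T^*T,\qquad\Psi_2=T^*\,L^*\phi_n(\Sigma)L\,T,\qquad L^*\phi_n(\Sigma)L\to\Theta^2 .
\]
The columns of $T$ converge to the vectors $\nu_{l_1}\cdots\nu_{l_j}h_b$. Their span is invariant. It contains $\Theta^2h_b$, by the Weierstrass theorem, and therefore it contains $h_b$. So this span is $\cS_0$.

Since $\|J\|^2\le1/\tau_N$, Lemma \ref{lemma_moments} gives
\[
(TJ)^*(TJ)=I+o(1),\qquad J^*\widehat\Psi_2J=(TJ)^*\Theta^2(TJ)+o(1).
\]
The first relation shows that $\widehat s\le s$. Passing to a further subsequence, we may assume that $\widehat s$ is constant and that $TJ$ converges to an isometry with range $\widehat\cS$. Then the numbers $\widehat\theta_j^{\,2}$ converge to the eigenvalues of the compression of $\Theta^2$ to $\widehat\cS$. By interlacing, $\lim\widehat\theta_j\le\theta_j$.

Let $P_J$ be the projection on the range of $J$. Then $\|T(I-P_J)\|^2\le2\tau_N\to0$, so the limit of every column of $T$ belongs to $\widehat\cS$. By Lemma \ref{lemma_seeds}, $\widehat\cS\supset\cS_0\supset\cS_+$. Since $\Theta$ preserves $\cS_+$, the compression has the restriction of $\Theta^2$ to $\cS_+$ as a direct summand. This proves the theorem. \hfill$\square$

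\subsection{Proof of Theorem \ref{theorem_contiguity}}

Choose $E$ uniformly among the eigenbases of $X^*X$, and denote its columns by $e_i$. Comparison with the case $\Sigma=I$ shows that, given $D$, the density of $E$ with respect to the Haar measure is
\[
h(E)\propto\exp\Big(-\frac N2\Tr\Sigma^{-1}EDE^*\Big).
\]
The next lemma says that this law barely distinguishes between eigenvectors with close eigenvalues.

\begin{lemma}\label{lemma_eigenvectors}
Fix $D$. Let $\mathcal I$ be a partition of $\{1,\dots,p\}$ into sets of consecutive indices, on each of which $d_i$ varies by at most $\delta$.

(i) Let $\overline h(E)=\int h(EO)\,dO$, where $O$ is Haar distributed on the orthogonal matrices that are block-diagonal with respect to $\mathcal I$. Then
\[
\E\log(h/\overline h)\le CN\delta\max_{I\in\mathcal I}|I| .
\]

(ii) Let $T$ be a nonrandom symmetric matrix with $\|T\|\le1$. Put $t_i=e_i^*Te_i$, and let $t_I$ be the average of $t_i$ over $I$. Then
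\[
\E\sum_{I\in\mathcal I}\sum_{i\in I}(t_i-t_I)^2\le2|\mathcal I|+CN\sqrt\delta .
\]
\end{lemma}

\textbf{Proof:} Let $B_{ij}=e_i^*\Sigma^{-1}e_j$ and $b_i=\E B_{ii}$. For $i\ne j$, let $\partial$ be the derivative along the rotation with $\partial e_i=e_j$ and $\partial e_j=-e_i$. Then $\partial\log h=-N(d_i-d_j)B_{ij}$. By the invariance of the Haar measure, every smooth function $f$ satisfies
\begin{equation}\label{parts}
\E\,\partial f=N(d_i-d_j)\,\E fB_{ij}.
\end{equation}
The choice $f=B_{ij}$ gives
\begin{equation}\label{monotone}
b_j-b_i=N(d_i-d_j)\,\E B_{ij}^2 .
\end{equation}
So the sequence $b_i$ is monotone. If $\omega_I$ is its oscillation on $I$, then $\sum_I\omega_I\le\|\Sigma^{-1}\|$.

Let $b_I$ and $d_I$ denote averages over $I$. By Jensen's inequality,
\[
\E\log\frac h{\overline h}\le\E\int\log\frac{h(E)}{h(EO)}\,dO=\frac N2\sum_I\sum_{i\in I}(b_i-b_I)(d_I-d_i)\le\frac{N\delta}2\sum_I|I|\,\omega_I .
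\]
This proves (i).

For (ii), put $T_{ij}=e_i^*Te_j$ and $f=(t_i-t_j)T_{ij}$. Then $\partial f=4T_{ij}^2-(t_i-t_j)^2$, and (\ref{parts}) gives
\[
\E(t_i-t_j)^2\le4\E T_{ij}^2+2N|d_i-d_j|\,\E|T_{ij}B_{ij}| .
\]
Sum over the ordered pairs $i\ne j$ in $I$. We have $\sum T_{ij}^2\le|I|$, and (\ref{monotone}) gives $\sum N^2(d_i-d_j)^2\E B_{ij}^2\le|I|^2N\delta\omega_I$. By the Cauchy--Schwarz inequality,
\[
\E\sum_{i\in I}(t_i-t_I)^2\le2+(|I|N\delta\omega_I)^{1/2}.
\]
It remains to sum over $I$ and to apply the Cauchy--Schwarz inequality once more. \hfill$\square$

We also need a standard comparison of Haar and Gaussian matrices.

\begin{lemma}\label{lemma_convex}
Let $\Omega$ be a uniformly distributed $a$-by-$b$ isometry, and let $\mathcal Z$ be an $a$-by-$b$ standard Gaussian matrix. If $\psi$ is convex and $0<\kappa\le\sqrt a-\sqrt b$, then $\E\psi(\Omega)\le\E\psi(\mathcal Z/\kappa)$.
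\end{lemma}

\textbf{Proof:} In the polar decomposition $\mathcal Z=\Omega|\mathcal Z|$, the factors are independent and $\E|\mathcal Z|=\kappa_0I$. The number $\kappa_0$ is at least the expected smallest singular value of $\mathcal Z$, which is at least $\sqrt a-\sqrt b$ \cite{ds}. Jensen's inequality proves the claim with $\kappa_0$ in place of $\kappa$. Increasing the variance of a centered Gaussian matrix can only increase the expectation of $\psi$. \hfill$\square$

\emph{Step 1: reduction to a second moment.} For each eigenprojection $P$ of $\Sigma$ we have $L_1^*PL_2=0$. In the range of $P$, take an orthonormal basis of the column space of $PL_1$, and complete it by vectors on which $PL_2L_2^*P$ has a constant diagonal. If $PL_2\ne0$, there are at least $\rank(P)/(s+1)$ of the latter vectors. By flatness, we may therefore assume that $\Sigma$ is diagonal, that the rows $l_a$ of $L_2$ satisfy $\|l_a\|^2\le C/N$, and that $l_a=0$ whenever the $a$-th row of $L_1$ is nonzero.

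The matrices of left and right singular vectors of $XO_1$ are uniformly distributed and independent of $(D,E)$. The part of $Y$ orthogonal to the columns of $X$ is pure noise. So the rotated data are obtained from $(D,Z)$ by a randomization that does not depend on $A$, where now the frame $V$ in (\ref{canonical}) is uniformly distributed. We give the statistician the additional information
\[
\cF=(D,\;E^*L_1,\;V_1),
\]
which has the same law under both hypotheses. It determines the contribution of $A_1$ to $Z$, and we subtract this contribution.

From now on $W$, $\Gamma$ and $\rho$ refer to the second group of factors, so that $W=\sqrt{N/r}\,D^{1/2}E^*L_2$ and $\rho<1$. Given $\cF$, we have to compare $WV_2^*+G$ with $G$. Let $\cG$ be an event determined by $(D,E)$. The second moment of the likelihood ratio truncated to $\cG$ is
\begin{equation}\label{second_moment}
\E\big[1_{\cG}1_{\cG'}\exp\big(r\langle W,W'R\rangle\big)\big],\qquad R=V_2'^*V_2,
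\end{equation}
where primes denote a copy that is conditionally independent given $\cF$. For each $\alpha>0$ we will find $\cG$ with $\liminf\bP(\cG)\ge1-\alpha$ for which (\ref{second_moment}) stays bounded. Then the Cauchy--Schwarz inequality gives $\oP_A(\cdot)\le\alpha+o(1)+C_\alpha\oP_{A_1}(\cdot)^{1/2}$, which proves contiguity.

The event will depend on two small numbers. First $\eps$ is chosen, in Step 5, and then $\delta$ is chosen depending on $\eps$ and $\alpha$. The constants $C$ below do not depend on $\eps$ or $\delta$. All inequalities are for sufficiently large $N$, and we work on the event $\|D\|\le C_0$.

\emph{Step 2: two symmetries.} Call the sets $\{0\}$, $(0,\delta]$, $(\delta,2\delta],\dots$ \emph{bins}. Let $\Gamma_\delta$ be the $\pi$-average of $\Gamma$ on each bin, and zero on bins with no $\pi$-mass. Divide $\{1,\dots,p\}$ into $O(N^{3/4})$ \emph{cells} $I$ of consecutive indices. We require that $|I|\le N^{1/4}$, and that the eigenvalues in a cell lie in one bin and differ by at most $N^{-1/2}$. Let $\Gamma_I$ be the value of $\Gamma_\delta$ on this bin if $|I|\ge N^{1/8}$, and let $\Gamma_I=0$ otherwise. The small cells contain $O(N^{7/8})$ indices in total.

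Let $\widetilde D=\diag(\widetilde d_i)$ be obtained from $D$ by averaging over the cells, so that $\|\widetilde D^{1/2}-D^{1/2}\|\le N^{-1/4}$. Put
\[
\widetilde W=\sqrt{N/r}\,\widetilde D^{1/2}E^*L_2,\qquad \gamma_i=N\widetilde d_i\sum_aE_{ai}^2\,l_al_a^* .
\]
Then $\|\gamma_i\|\le C$. For a matrix with $p$ rows, a subscript $I$ selects the rows in $I$. Let $\Pi_I$ be the projection in $\R^I$ on the column space of $(E^*L_1)_I$, and let $\Pi=\bigoplus\Pi_I$. This projection is determined by $\cF$ and has rank $O(N^{3/4})$. Define
\[
\mathcal M=\Big\{\Xi:\ \Pi\,\Xi=0\ \text{ and }\ \Xi_I^*\Xi_I=\frac{|I|}r\,\Gamma_I\ \text{ for all cells }I\Big\}.
\]

Let $\overline h$ be the average of $h$ in Lemma \ref{lemma_eigenvectors}, for the partition into cells. Let $\bP_\cF$ and $\mathbb Q_\cF$ be the conditional laws of $E$ given $\cF$ under the densities $h$ and $\overline h$, respectively. Their ratio $g=d\bP_\cF/d\mathbb Q_\cF$ is $h/\overline h$ times a function of $\cF$.

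The first symmetry changes the signs of the rows $a$ of $E$ for which $l_a\neq0$. It preserves $\cF$, $h$, $\overline h$ and all $\gamma_i$. Hence it preserves $\bP_\cF$ and $g$.

The second symmetry is $E\mapsto EO$, where $O$ belongs to the group $\mathcal O$ of orthogonal matrices that are block-diagonal with respect to the cells and fix the range of $\Pi$ pointwise. It preserves $\cF$, $\mathbb Q_\cF$ and the sums $\sum_{i\in I}\gamma_i$. It maps $\widetilde W$ to $O^*\widetilde W$, and $O^*\mathcal M=\mathcal M$.

\emph{Step 3: the event $\cG$.} Let $\cG$ be the event that $\|D\|\le C_0$ and
\begin{align}
&\frac1r\sum_I|I|\Tr(R^*\Gamma_IR\,\Gamma_I)\le(\rho+\eps)\|R\|_F^2\quad\text{for all matrices }R,\tag{a}\\
&\frac1r\sum_I\Big\|\sum_{i\in I}\gamma_i-|I|\Gamma_I\Big\|\le\eps,\tag{b}\\
&\min_{\Xi\in\mathcal M}\|\widetilde W-\Xi\|_F\le\eps,\tag{c}\\
&\log g\le N^{7/8}.\tag{d}
\end{align}
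We claim that $\liminf\bP(\cG)\ge1-\alpha$ if $\delta$ is small enough.

Condition (a) holds with probability tending to one, by Lemma \ref{lemma_profile} and because $\Gamma_\delta\to\Gamma$ in $L^2(\pi)$ as $\delta\to0$. By Lemma \ref{lemma_eigenvectors}(i) and the chain rule for relative entropy, $\E\log g\le CN^{3/4}$. The negative part of $\log g$ has expectation at most $1$. So (d) holds with probability tending to one.

For (b), let $I$ be any set of indices determined by $D$. If the signs in the first symmetry are chosen at random, then $\widetilde W_I^*\widetilde W_I$ is a quadratic form in these signs. Its mean is $r^{-1}\sum_{i\in I}\gamma_i$, and its entries have variance at most $CN^{-2}\|\sum_{i\in I}\widetilde d_ie_ie_i^*\|_F^2$. Hence
\begin{equation}\label{signs}
\E\Big[\Big\|\widetilde W_I^*\widetilde W_I-\frac1r\sum_{i\in I}\gamma_i\Big\|\;\Big|\;D\Big]\le C\frac{\sqrt{|I|}}N .
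\end{equation}
Apply this to the indices of a bin. Together with Lemma \ref{lemma_profile}, it shows that the sum of $r^{-1}(\gamma_i-\Gamma_\delta(d_i))$ over each bin tends to zero. Next, each entry of $\gamma_i$ has the form $\widetilde d_i\,e_i^*Te_i$ with a bounded nonrandom diagonal matrix $T$. Lemma \ref{lemma_eigenvectors}(ii), for the partition by bins, bounds the deviations of $\gamma_i$ from their averages over bins. We obtain
\begin{equation}\label{gamma_close}
\E\,\frac1r\sum_I\sum_{i\in I}\|\gamma_i-\Gamma_I\|\le C\delta^{1/4}+o(1).
\end{equation}

For (c), averaging over the signs gives $\E\|\Pi\widetilde W\|_F^2\le C\rank(\Pi)/N\to0$. Put $W^\circ=\widetilde W-\Pi\widetilde W$. Apply (\ref{signs}) to the cells, for which $\sum\sqrt{|I|}=O(N^{7/8})$, and use (\ref{gamma_close}). This gives
\[
\E\sum_I\Big\|W_I^{\circ*}W_I^\circ-\frac{|I|}r\Gamma_I\Big\|\le C\delta^{1/4}+o(1).
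\]
On a cell with $|I|\ge N^{1/8}$, write $W_I^\circ=\Omega_I|W_I^\circ|$, where $\Omega_I$ is an isometry into the kernel of $\Pi_I$, and put $\Xi_I=\Omega_I(|I|\Gamma_I/r)^{1/2}$. On the other cells put $\Xi_I=0$. Then $\Xi\in\mathcal M$. The Powers--St{\o}rmer inequality $\|P^{1/2}-P'^{1/2}\|_F^2\le\Tr|P-P'|$ shows that $\E\|\widetilde W-\Xi\|_F^2\le C\delta^{1/4}+o(1)$. The claim now follows from Markov's inequality.

\emph{Step 4: large overlaps.} Fix $\cF$ for which (a) holds, a second copy in $\cG'$, and the matrix $R$. Choose $\Xi'\in\mathcal M$ with $\|W'-\Xi'\|_F\le2\eps$. We need to bound
\[
\Lambda=\int1_\cG\exp\big(r\langle W,W'R\rangle\big)\,d\bP_\cF .
\]

Let $\zeta$ be a matrix with independent rows, where the rows in the cell $I$ have the law $\mathcal N(0,\Gamma_I/r)$. Let $O$ be uniform on $\mathcal O$. For every $\Xi\in\mathcal M$ and every convex function $\psi$,
\begin{equation}\label{domination}
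\int\psi(O\Xi)\,dO\le\E\,\psi\big((1+\eps)\zeta\big).
\end{equation}
Indeed, the blocks of $O\Xi$ are independent. Each nonzero block has the form $\Omega_I(|I|\Gamma_I/r)^{1/2}$, where $\Omega_I$ is a uniform isometry into the kernel of $\Pi_I$. This kernel has dimension at least $|I|-s$, and $|I|\ge N^{1/8}$. Apply Lemma \ref{lemma_convex} to one block at a time, with $\kappa=\sqrt{|I|}/(1+\eps)$. Then add an independent Gaussian component in the range of $\Pi_I$, which can only increase the expectation.

By (d), we may replace $\bP_\cF$ by $\mathbb Q_\cF$ and $W$ by $\widetilde W$ at the cost of a factor $e^{o(r)}$. After that we keep only condition (c) and average over the second symmetry. Using (\ref{domination}) and (a), we get
\begin{equation}\label{large}
\Lambda\le e^{C\eps r}\,\E\exp\big((1+\eps)r\langle\zeta,\Xi'R\rangle\big)\le\exp\Big(\frac r2\rho\|R\|_F^2+C\eps r\Big),
\end{equation}
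because the variance of $\langle\zeta,\Xi'R\rangle$ is $r^{-2}\sum_I|I|\Tr(R^*\Gamma_IR\,\Gamma_I)$.

\emph{Step 5: small overlaps.} When $R$ is small, the factor $e^{C\eps r}$ is too large, and we begin with the first symmetry, which is exact under $\bP_\cF$. Define a seminorm by
\[
|\xi|_E^2=N\sum_a\big(l_a^*(E\widetilde D^{1/2}\xi)_a\big)^2 .
\]
It satisfies $|\xi|_E\le C\|\xi\|_F$ and $|\xi|_{EO}=|O\xi|_E$ for $O\in\mathcal O$. We have
\[
r\langle W,W'R\rangle=\sqrt{rN}\sum_al_a^*(ED^{1/2}W'R)_a .
\]
Drop condition (c), average over the signs, and use $\cosh t\le e^{t^2/2}$. This gives
\begin{equation}\label{after_signs}
\Lambda\le\int1_{\rm(b),(d)}\exp\Big(\frac r2\big(|\Xi'R|_E+C\eps\|R\|_F\big)^2\Big)\,d\bP_\cF .
\end{equation}

For a fixed $E$ that satisfies (b), condition (a) gives
\[
\E|\zeta R|_E^2=\frac1r\sum_I\sum_{i\in I}\Tr(R^*\Gamma_IR\,\gamma_i)\le(\rho+C\eps)\|R\|_F^2 .
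\]
As a function of the underlying standard Gaussian variables, $|\zeta R|_E$ is Lipschitz with constant $C\|R\|_F/\sqrt r$. By (\ref{domination}) and Gaussian concentration, for all $t>0$,
\[
\int\exp\big(t\,|\Xi'R|_{EO}\big)\,dO\le\exp\Big(t\sqrt{\rho+C\eps}\,\|R\|_F+\frac{Ct^2\|R\|_F^2}r\Big).
\]
Fix $\rho<\rho_1<\rho_2<1$. Both $\mathbb Q_\cF$ and condition (b) are invariant under $\mathcal O$. So there is $c_0>0$ such that, for all sufficiently small $\eps$,
\[
\mathbb Q_\cF\big({\rm(b)}\text{ holds and }|\Xi'R|_E>\sqrt{\rho_1}\,\|R\|_F\big)\le e^{-c_0r}.
\]
Insert this into (\ref{after_signs}) and use (d). For small $\eps$ we obtain
\begin{equation}\label{small}
\Lambda\le\exp\Big(\frac r2\rho_2\|R\|_F^2\Big)+\exp\big(N^{7/8}-c_0r+Cr\|R\|_F^2\big).
\end{equation}

Choose $c_1>0$, independent of $\eps$, so that the last term is at most $1$ when $\|R\|_F\le c_1$. Then choose $\eps$ so small that $C\eps\le(\rho_2-\rho)c_1^2/2$ in (\ref{large}). Using (\ref{small}) for $\|R\|_F\le c_1$ and (\ref{large}) otherwise, we find that
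\[
\Lambda\le2\exp\Big(\frac r2\rho_2\|R\|_F^2\Big)\quad\text{for all }R .
\]

Finally, given $\cF$, the matrix $R$ is independent of $(E,E')$. It is a square corner of a uniform isometry into a space of dimension at least $r-s$. By Lemma \ref{lemma_convex}, the second moment (\ref{second_moment}) is at most $2\,\E\exp(\rho_3\chi^2_{s^2}/2)$ for any fixed $\rho_3\in(\rho_2,1)$ and large $N$. This number is finite, and the theorem is proved. \hfill$\square$

\subsection{Proof of Theorem \ref{theorem_weak}}

(i) The additional factor changes each $\cH_K$ by an operator of norm $o_{\bP}(1)$. Such a change affects neither (\ref{trial}) nor the positivity of $\cH_K+z$ on the kernel of $\Pi$. So Lemma \ref{lemma_seeds} remains true, and the limits $h_b$ of $V^*b$ generate $\R^s$ as an invariant subspace. Lemma \ref{lemma_moments} is also unchanged. We argue along a subsequence as before, and assume in addition that the row vectors $\chi_l=\lim u_0^*\Sigma^lL$ exist.

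In the coordinates $(V,v_0)$, the matrix $A'^*\Sigma^lA'$ equals
\[
\diag(I_s,\vartheta)\;(L,u_0)^*\Sigma^l(L,u_0)\;\diag(I_s,\vartheta).
\]
Hence $\mathcal B=(V,v_0)\diag(I_s,\vartheta)\,T$, where $T$ has $s+1$ rows. The columns of $T$ converge to vectors $(\nu_lh,\chi_lh)$, where $l\ge2$ is arbitrary and $h$ runs over a set that spans $\R^s$. By the Weierstrass theorem, the span of these vectors also contains those with $l=0$ and $l=1$. We have $\nu_0=\Theta^2$ and $\chi_0=0$, while $\chi_l\ne0$ for some $l$. So the span is $\R^{s+1}$, and $TT^*\succeq cI$ for some $c>0$ and all large $N$.

It follows that $\Psi_1$ has exactly $s+1$ nonzero eigenvalues, each at least $c\vartheta^2$. Since $\vartheta^2/\tau_N\to\infty$, Lemma \ref{lemma_moments} gives $\widehat s=s+1$.

(ii) Reveal $X$, $O_1$ and $O_2^*V$. Then $v=O_2^*v_0$ is uniform on the unit sphere of a space of dimension $r-s$. If $v'$ is an independent copy, the conditional second moment of the likelihood ratio is
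\[
\E\exp\big(\vartheta^2\|Xu_0\|^2\,v^*v'\big)\le\exp\frac{\vartheta^4\|Xu_0\|^4}{2(r-s)} .
\]
This is bounded on the event $\|Xu_0\|^2\le C_0N$, whose probability tends to one. Contiguity follows as in Step 1 above. \hfill$\square$

\section{Conclusion}\label{section_conclusion}

In the reduced-rank regression with Gaussian predictors of unknown covariance, detection and the estimation of singular values are both governed by the operator $\Phi$ in (\ref{def_Gamma}). The coefficient matrix is detectable when the largest eigenvalue of $\Phi$ exceeds one, and it is not detectable when this eigenvalue is less than one. The same criterion, applied to each cluster of factors, decides which singular values can be estimated. One polynomial-time algorithm attains all these limits, so there is no gap between statistical and computational thresholds.

For uncorrelated predictors every factor is its own cluster, and the threshold (\ref{isotropic}) lies strictly below those of the responses and of the fitted responses. For correlated predictors, a count of outliers can miss arbitrarily many factors that the data do determine.

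We have not treated the critical case $\rho=1$, and our lower bound does not cover links that vanish only in the limit. The Gaussian assumption is used in an essential way in that bound. Finally, the algorithm was designed for a short asymptotic proof, and a version for moderate sample sizes would need a more economical choice of weights.

\appendix

\section{The limiting distribution of the signal over the principal components}\label{appendix}

Here we prove Lemma \ref{lemma_profile}. The calculation follows Ledoit and P\'ech\'e \cite{lp}, who found the kernel in (\ref{def_Gamma}).

The first limit holds because the eigenvalue distribution of $XX^*/N$ converges to $F$, the measure $F$ has no atoms in $(0,\infty)$, and $q/N\to\min(1,y)=F((0,\infty))$.

Let $S=X^*X/N$. For nonrandom bounded vectors $a,b$ and fixed $z$ with $\operatorname{Im}z>0$, it is known \cite{rm,ky} that
\[
a^*(S-z)^{-1}b+z^{-1}a^*\big(I+m(z)\Sigma\big)^{-1}b\to0\quad\text{in probability}.
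\]
Therefore
\[
L^*S(S-z)^{-1}L\to\int\frac{t\,m(z)}{1+t\,m(z)}\,\nu(dt).
\]
The left side is the Stieltjes transform of the matrix-valued measure $(r/N)\sum_iw_iw_i^*\delta_{d_i}$. With probability tending to one, this measure has bounded mass and is supported in $[0,C_0]$. So it converges weakly, in probability, to a measure $\sigma$ of total mass $\lim L^*SL=\nu_1$. The imaginary part of the Stieltjes transform of $\sigma$ is
\begin{equation}\label{imaginary}
\operatorname{Im}m(z)\int\frac{t\,\nu(dt)}{|1+t\,m(z)|^2}.
\end{equation}
Equation (\ref{mp}) can be written as
\[
\int\frac{t\,m(z)}{1+t\,m(z)}\,H(dt)=\frac{1+zm(z)}y=\frac1y\int\frac{x\,F(dx)}{x-z}.
\]
Since $\nu(dt)\preceq C\,H(dt)\,I$, comparison of imaginary parts and Stieltjes inversion give $\sigma(dx)\preceq Cy^{-1}x\,F(dx)\,I$. Thus $\sigma$ has no atoms, and it has a bounded density with respect to $F$. Letting $z\to x$ in (\ref{imaginary}), at the points where $\operatorname{Im}m(x)>0$, identifies this density as $\Gamma(x)$. Multiplication by $N/r\to\mu$ completes the proof. \hfill$\square$

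\end{document}
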